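# A Square-Root Law for Robust Priors in Panel Models with Individual and Time Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $p=N+T-1$ individual and time effects and $n=NT$ observations, the incidental parameter bias is of order $p/n$. We ask how much of it a prior can remove, and find a floor at $\sqrt p/n$. In a Gaussian panel with feedback, consider any prior that does not depend on the outcomes and whose posterior contracts at the usual rates. For large $N$ and $T$, its posterior mean for the two common parameters has worst-case bias of at least this order. A random-effects prior attains the bound, while a data-dependent prior has bias $O(1/n)$. In the logit with a binary regressor, the same floor applies jointly to the coefficient and its average partial effect, for every prior on nonnegative coefficients, even a data-dependent one. Conversely, consider smooth, concave, fully specified panels with $N\asymp T$, bounded effects, nonsingular information, all moments and fast mixing. There, a proper outcome-free prior reaches the floor up to a factor $N^\epsilon$, uniformly in the effects, for the common parameters and any fixed number of partial effects at once. This last result is an existence theorem.

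## 1. Introduction

In panel models with individual and time effects, the prior matters even in large samples. Integrating out $p=N+T-1$ effects from $n=NT$ observations typically shifts the posterior mean of the common parameters by an amount of order $p/n$. When $N\asymp T$, this is as large as the standard error.

Yan, Zhang, Chen, Li and Fernández-Val (2026) construct *robust priors* that cancel this leading term. Their solution has two limitations. Outside special models, their priors depend on the outcomes. Also, average partial effects (APEs) need a separate adjustment, and the authors report knowing no tractable prior that makes it unnecessary.

This paper determines how far these limitations can be lifted. Both can be removed at first order, and both return at order $\sqrt p/n$. When $N\asymp T$, this is $T^{-3/2}$, a power that falls between the usual terms $T^{-1}$ and $T^{-2}$ of panel bias expansions.

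Our first result gives the exact cost of using an outcome-free prior in a Gaussian model with feedback. Among such priors with the usual posterior contraction rates, the smallest worst-case bias is of order $\sqrt p/n$, however $N$ and $T$ grow. The lower bound covers improper, hierarchical and singular priors. A data-dependent prior has bias $O(1/n)$ in the same model.

Our second result concerns APEs in the logit with a binary regressor. Here no posterior on nonnegative coefficients has bias $o(\sqrt p/n)$ for both the coefficient and the APE, even if the prior uses the data. If the posterior has bounded support and must also debias the fixed effects, a bias of order $p/n$ remains.

Our third result shows that the exponent is attainable in general. Under stronger versions of the standard regularity conditions, with $N\asymp T$, one proper outcome-free prior has bias at most $T^{-3/2+\epsilon}$ for the common parameters and any fixed list of APEs.

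**Literature review.** Three lines of work are closest. The first characterizes bias-reducing priors through differential equations. Lancaster (2002) uses orthogonal parameters, and Arellano and Bonhomme (2009) show that unit-by-unit weights must generally depend on the data when no such parametrization exists. In fixed dimension, Hartigan (1965) derives the corresponding equations, and Sakai, Matsuda and Kubokawa (2024) give their integrability condition. Zhang (2026) studies a related integrability question for adjusted scores. These arguments concern smooth solutions of an equation. Theorem 1 below applies to all priors, and Theorem 2 shows that a failure of integrability need not cause first-order bias.

The second line studies what one posterior can do in high dimensions. Bickel and Ritov (2003) and Ritov, Bickel, Gamst and Kleijn (2014) show that plug-in and Bayes rules cannot estimate a whole parameter and large classes of its functionals optimally at once. Theorem 3(i) needs only two functionals. Castillo and Rousseau (2015), Yang, Cheng and Dunson (2015) and Rosa (2026) give sufficient conditions for, or upper bounds on the error of, Gaussian approximations to marginal posteriors. Müller and Norets (2016) prove that some prior gives credible sets frequentist coverage. We know of no earlier matching bounds on the bias attainable by arbitrary priors in a panel model.

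The third line supplies tools. We write posterior means as derivatives of the log marginal density, as in Brown (1971). The prior in Theorem 2(i) is of Strawderman's (1971) type, and Chamberlain and Moreira (2009) use Gaussian random effects in a related fixed-effects problem. Theorem 3 combines random-sign mixtures (Ingster and Suslina, 2003) with a change of measure in the spirit of Brown and Low (1996). Theorem 4 refines the expansion of Fernández-Val and Weidner (2016). It also uses the classical equalizer property of least favorable priors and, like Rosa (2026), integration by parts under the posterior.

**Outline of the paper.** Section 2 sets out the framework. Section 3 gives the lower bounds and the explicit priors. Section 4 treats generic models, and Section 5 concludes. Proofs are in the Appendix.

## 2. Model and Estimators

### 2.1 Model

Observation $(i,t)$ has log-likelihood $\ell_{it}(\beta,\pi_{it})$, where $\pi_{it}=\alpha_i+\gamma_t$ and $\beta$ has fixed dimension. Outcomes may be vectors. We condition on strictly exogenous regressors and initial conditions.

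The array $\pi$ lies in the subspace $\mathcal E\subset\mathbb R^n$ of additive arrays, which has dimension $p$. Let $P$ be the orthogonal projection on $\mathcal E$, and write $x_\perp=x-Px$. The Euclidean norm and inner product are $|x|$ and $x\cdot y$.

### 2.2 Priors and estimators

A prior $\Pi$ is a $\sigma$-finite measure on $(\beta,\pi)$ whose posterior is almost surely proper. It is *outcome-free* if it does not depend on the outcomes. It may still depend on $N$, $T$, the model and the conditioning variables.

Primes denote posterior draws, $\mathbb E^\Pi$ posterior expectation, and hats posterior means. For a stated set of true values, define

$$
\mathrm{Bias}(\Pi)=\sup|\mathbb E\widehat\beta-\beta|,\qquad
\rho_\beta=\sup\big(\mathbb E\,\mathbb E^\Pi|\beta'-\beta|^4\big)^{1/4},\qquad
\rho_\pi=\sup n^{-1/2}\big(\mathbb E\,\mathbb E^\Pi|\pi'-\pi|^4\big)^{1/4}.
$$

The posterior *contracts at the usual rates* if, for a fixed $K$,

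$$
\rho_\beta\le Kn^{-1/2},\qquad \rho_\pi\le K\sqrt{p/n}. \tag{2.1}
$$

### 2.3 Notation and assumptions

Positive constants $c,C$ may change between lines and never depend on $N,T$. The rest of this subsection is needed only in Section 4.

Let $\mathbb V$ be the space of $\theta=(\beta,\alpha,\gamma)$ with $\sum_t\gamma_t=0$. Give it the inner product $\langle\cdot,\cdot\rangle$ associated with

$$\|\theta\|^2=|\beta|^2+N^{-1}|\alpha|^2+T^{-1}|\gamma|^2 .$$

Gradients in $\theta$ refer to this inner product, and $\|\theta\|_\infty$ is the largest absolute coordinate. Put $\mathcal L=n^{-1}\sum_{i,t}\ell_{it}$, $\mathcal S=\nabla\mathcal L$ and $\mathcal I(\theta)=-\mathbb E_\theta\nabla^2\mathcal L(\theta)$.

Fix a compact convex set $\mathcal B$ and $R,r>0$. Let $\Theta=\{\theta\in\mathbb V:\beta\in\mathcal B,\ |\alpha_i|\le R,\ |\gamma_t|\le R\}$, and let $\Theta_r$ be its closed $r$-neighborhood in $\|\cdot\|_\infty$. Let $\mathcal O$ be a fixed open convex set containing every $(\beta,\pi_{it})$ that arises from $\Theta_r$.

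**Assumption 2.1 (Panel models).** Uniformly in $i,t,N,T$ and $\theta\in\Theta_r$:

1. *(Asymptotics)* $N/T$ is bounded away from zero and infinity.
2. *(Model)* Individuals are independent. The outcomes of individual $i$ have density $\exp\sum_t\ell_{it}(Z_{it};\beta,\pi_{it})$, where $Z_{it}$ contains the current outcome and a fixed number of lags.
3. *(Mixing)* The strong mixing coefficients of $(Z_{it})_t$ decay faster than every power of the lag.
4. *(Smoothness and concavity)* $\ell_{it}$ is concave and four times continuously differentiable on $\mathcal O$. Its derivatives of orders one to four are bounded there by $M_{it}(Z_{it})\ge1$, and $\mathbb E_\theta M_{it}^q\le C_q$ for every $q$.
5. *(Information)* $\langle w,\mathcal I(\theta)w\rangle\ge c\|w\|^2$ for all $w\in\mathbb V$.

**Assumption 2.2 (Targets).** For a fixed $d$, the targets are $\psi_j(\theta)=n^{-1}\sum_{i,t}h_{jit}(Z_{it};\beta,\pi_{it})$, $j\le d$. Each $h_{jit}$ is three times continuously differentiable on $\mathcal O$, with derivatives of orders zero to three bounded by $M_{it}$. The coordinates of $\beta$ are among the targets.

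*Remark 1.* These conditions are stronger than those of Yan et al. (2026). They hold uniformly over a parameter set, require all moments, and require any feedback to be modeled. Conditions 2–4 hold for static and dynamic logit and probit panels with bounded regressors, because the transition probabilities are bounded away from zero. The usual APEs in these models satisfy Assumption 2.2.

## 3. Limits of the Robust Priors

### 3.1 Common parameters under outcome-free priors

Suppose each cell contains a first measurement $U_{it}$, a treatment $X_{it}$ that responds to it, and a second measurement $Y_{it}$:

$$
U_{it}=\pi_{it}+\varepsilon_{1it},\qquad X_{it}=aU_{it}+\varepsilon_{2it},\qquad Y_{it}=bX_{it}+\pi_{it}+\varepsilon_{3it}. \tag{3.1}
$$

The errors are independent standard normal, $\beta=(a,b)$, and all three variables are outcomes. The log-likelihood is a concave quadratic, and Assumption 2.1 holds when $N\asymp T$.

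The leading-order equations of Yan et al. (2026) for the log-prior ask here for an $a$-derivative of zero and a $b$-derivative of $(N+T)a/2$. No function has these derivatives. The next two theorems measure the cost of this incompatibility. In both, suprema are over $\beta\in[0,1]^2$ and $\pi\in\mathcal E$.

**Theorem 1 (Lower bound for all outcome-free priors).** *There are universal constants $c,C>0$ such that, in model (3.1) with $N,T\ge2$, every outcome-free prior with finite $\rho_\beta,\rho_\pi$ satisfies*

$$
\mathrm{Bias}(\Pi)\ \ge\ c\,\frac{\sqrt p}{n}-C\rho_\beta\Big(\rho_\beta+\frac pn+\rho_\pi\sqrt{\frac pn}\Big).
$$

*In particular, under (2.1), $\mathrm{Bias}(\Pi)\ge c\sqrt p/(2n)$ once $\min(N,T)$ exceeds a constant depending only on $K$.*

**Theorem 2 (Attainment).** *In model (3.1), let $\min(N,T)$ exceed a universal constant. The following priors satisfy (2.1) with a universal $K$.*

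*(i) Let $\beta$ have a flat prior. Let $\pi\mid\lambda\sim\mathcal N\big(0,\frac{1-\lambda}{2\lambda}P\big)$, with $\lambda$ uniform on $(0,1)$. This prior is outcome-free, and $\mathrm{Bias}(\Pi)\le C\sqrt p/n$.*

*(ii) Let the prior have Lebesgue density $\exp(p\check a b/2)$, where $\check a=X\cdot U/|U|^2$. Then $\mathrm{Bias}(\Pi)\le C/n$.*

*Remark 2.* The lower bound has two ingredients. First, the expected log marginal density must return to its starting value when $\beta$ travels around a loop. If the posterior mean is nearly unbiased along the loop, a certain posterior variance must then be a nearly unbiased estimator of a measure of the dispersion of the effects. Second, a variance is nonnegative, and a nonnegative statistic cannot estimate that measure near zero with bias much below its noise level, $\sqrt p$.

### 3.2 Parameters and partial effects under arbitrary priors

Now let the $Y_{it}$ be independent with $\Pr(Y_{it}=1)=\Lambda(\beta X_{it}+\pi_{it})$, where $\Lambda$ is the logistic function and $X_{it}\in\{0,1\}$ is any fixed design. The APE is

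$$\Delta=n^{-1}\sum_{i,t}\{\Lambda(\beta+\pi_{it})-\Lambda(\pi_{it})\}.$$

We allow the posterior to be *any* data-dependent probability distribution for $(\beta,\pi)$ under which $\beta$ has a mean. Point masses give plug-in estimators, including those from penalized likelihoods.

Take true values in $\Theta_L=\{\beta=1,\ \pi\in\mathcal E,\ \max_{i,t}|\pi_{it}+\tfrac12|\le1\}$, and define

$$
B_L=\sup_{\Theta_L}\Big\{|\mathbb E\widehat\beta-\beta|+|\mathbb E\widehat\Delta-\Delta|+\mathbb E\,\mathbb E^\Pi\max(-\beta',0)\Big\}.
$$

The last term involves only posterior mass farther than one from the true coefficient. It vanishes for priors on $\beta\ge0$.

**Theorem 3 (Joint correction).** *For every $N,T\ge2$, every binary design and every such posterior:*

*(i) $B_L\ge c\sqrt p/n$, with $c>0$ universal.*

*(ii) If the posterior is supported on $\{|\beta|\le K,\ \max_{i,t}|\pi_{it}|\le K\}$, then for some $c_K>0$,*

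$$B_L+\sup_{\Theta_L}\max_{i,t}|\mathbb E\widehat\pi_{it}-\pi_{it}|\ \ge\ c_K\,p/n .$$

The floor comes from reading both estimates off one distribution. Separate estimators are not subject to it.

**Proposition 3.1.** *Let $N,T\ge6$ and $X_{it}=1\{i\equiv t \bmod 3\}$. There are estimators of $\beta$ and $\Delta$ with bias at most $Ce^{-c\min(N,T)}$ on $\Theta_L$.*

## 4. Outcome-Free Priors for Generic Models

Put $v_j(\theta)=\mathcal I(\theta)^{-1}\mathbb E_\theta\nabla\psi_j(\theta)$. Then $\langle\mathcal S(\theta),v_j(\theta)\rangle$ is the mean-zero linear term in the expansion of the fixed effects estimator of $\psi_j$.

**Theorem 4 (Uniform upper bound).** *Suppose Assumptions 2.1 and 2.2 hold, and fix $\epsilon>0$. For all large $N$ there is a proper outcome-free prior on $\Theta_r$ such that*

$$
\max_{j\le d}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\big|\widehat\psi_j-\psi_j(\theta)-\langle\mathcal S(\theta),v_j(\theta)\rangle\big|\le N^{-3/2+\epsilon}.
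$$

*Moreover, $\rho_\beta\le N^{-1+\epsilon}$ and $\rho_\pi\le N^{-1/2+\epsilon}$ over $\Theta$.*

Thus every target has bias at most $N^{-3/2+\epsilon}$, and the linear term is unchanged.

**Corollary 4.1 (The exponent is exact).** *Let $N\asymp T$. In each case below, the smallest attainable worst-case bias over $\Theta$ is $N^{-3/2+o(1)}$.*

*(i) Model (3.1), with target $\beta$ and $\mathcal B=[0,1]^2$, among outcome-free priors on $\Theta_r$ with $\rho_\beta\le N^{-4/5}$ and $\rho_\pi\le N^{-3/10}$.*

*(ii) The logit of Section 3.2, with $|X_\perp|^2\ge cn$, targets $(\beta,\Delta)$, $\mathcal B=[\frac12,\frac32]$, $R=2$ and $r=\frac14$, among priors on $\Theta_r$. The answer is the same whether or not they may depend on the outcomes.*

*Remark 3.* Whether one prior can correct parameters and APEs together at first order depends on which parameters are meant. For the common parameters it can, by Theorem 4. If the fixed effects are included, no prior with bounded support on $\beta\ge0$ can do so in the logit, by Theorem 3(ii). This supports the separate APE adjustment of Yan et al. (2026), whose priors also debias the fixed effects.

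*Remark 4.* The prior in Theorem 4 is defined by a maximization over a very large simplex. We do not claim that it is tractable.

## 5. Concluding Remarks

Under the conditions above, a prior chosen before seeing the outcomes can reduce the incidental parameter bias from $p/n$ to about $\sqrt p/n$, and in general no further. The remaining bias is of order $\min(N,T)^{-1/2}$ standard errors. It leaves first-order inference intact but limits higher-order refinement. Data dependence removes the floor for the common parameters of model (3.1). It does not remove the joint floor for a logit coefficient and its APE.

Three questions remain open: whether the factor $N^\epsilon$ in Theorem 4 is needed, whether a computable prior attains that rate in general, and whether Theorem 1 has an analogue for the coefficients of dynamic or ordered logit models.

## Appendix A. Expansions for Generic Models

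Assumptions 2.1 and 2.2 hold throughout this appendix. Write $W\prec x$ if, for all $\epsilon,D>0$, we have $\Pr_\theta(|W|>N^\epsilon x)\le N^{-D}$ for large $N$, uniformly in $\theta$ and all indices. Thus $\max_{i,t}M_{it}\prec1$. Put $\overline M=n^{-1}\sum M_{it}$.

We use three published inequalities.

* **Covariance** (Doukhan, 1994, §1.2.2). If $W,\widetilde W$ have mixing coefficient $\mathsf a$, then $|\mathrm{Cov}(W,\widetilde W)|\le8\mathsf a^{1/2}\|W\|_{L^4}\|\widetilde W\|_{L^4}$.
* **Moments** (Doukhan, 1994, §1.4.1). For centered variables that mix as in Assumption 2.1, and $q\ge2$, we have $\|\sum W_t\|_{L^q}^2\le C_q\sum\|W_t\|_{L^{q+1}}^2$. This includes independent variables.
* **Matrix Chernoff** (Tropp, 2012, Theorem 1.1). Let $W_i$ be independent positive semidefinite $T\times T$ matrices of norm at most $L$, and let $\mu=\|\sum\mathbb EW_i\|$. For $x\ge\mu$, $\Pr(\|\sum W_i\|\ge x)\le T(e\mu/x)^{x/L}$.

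A *cell array* is $\xi=(\xi_{it})$, where each $\xi_{it}$ is a function of $Z_{it}$ of fixed dimension with uniformly bounded moments of every order. For $w\in\mathbb V$, put $w_{it}=(w_\beta,w_{\alpha_i}+w_{\gamma_t})$, so that $n^{-1}\sum|w_{it}|^2=\|w\|^2$. Define $\Gamma\xi\in\mathbb V$ by

$$\langle\Gamma\xi,w\rangle=n^{-1}\sum_{i,t}\xi_{it}\cdot w_{it}.$$

Its coordinates are grand averages, row averages and centered column averages. The gradient of an average over cells is $\Gamma$ applied to the cell gradients.

**Lemma A.1.** *Let $\xi,\widetilde\xi$ be centered cell arrays.*

*(i) For nonrandom $w$, $\|\langle\Gamma\xi,w\rangle\|_{L^q}\le C_q\|w\|/N$. Each coordinate of $\Gamma\xi$ has $L^q$ norm at most $C_qN^{-1/2}$.*

*(ii) If $\xi$ is matrix-valued and $\mathcal Mw=\Gamma(\xi_{it}w_{it})$, then, simultaneously in $w$,*
$$\|\mathcal Mw\|\prec N^{-1/2}\|w\|,\qquad \|\mathcal Mw\|_\infty\prec N^{-1/2}\|w\|_\infty+\|w\|.$$

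*(iii) If $\mathcal K$ is a nonrandom operator of bounded norm, then $Q=\langle\Gamma\widetilde\xi,\mathcal K\Gamma\xi\rangle$ satisfies $Q-\mathbb EQ\prec N^{-3/2}$.*

*Proof.* Part (i) is the moment inequality, applied over $t$ and then over $i$.

For (ii), consider the terms of $\mathcal Mw$ that link individual effects to time effects. They involve the $N\times T$ matrix $\xi^{\pi\pi}$ of $(\pi,\pi)$ entries. All other terms multiply coordinates of $w$ by row, column or grand averages of $\xi$, which are $\prec N^{-1/2}$. Each coordinate of a linking term is $\prec\|w\|$ by Cauchy–Schwarz, which gives the second bound.

The linking terms have operator norm at most $C\|\xi^{\pi\pi}\|/N$. The rows $\xi_i$ of this matrix are independent, and their covariance matrices have bounded norm by the covariance inequality. Apply the matrix Chernoff bound to $\xi_i\xi_i^\top1\{|\xi_i|^2\le N^{1+\epsilon}\}$, with $\mu\le CN$ and $x=N^{1+2\epsilon}$. This gives $\|\xi^{\pi\pi}\|\prec\sqrt N$.

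For (iii), write $\Gamma\xi=\sum_i\Gamma_i\xi$, where $\Gamma_i$ keeps only row $i$. The moment inequality shows that $\|\Gamma_i\xi\|$ is $O(1/N)$ in every $L^q$. The diagonal terms of $Q$ are independent, so their centered sum is $O(\sqrt N/N^2)$ in $L^q$.

The off-diagonal sum is four times the average, over all $A\subset\{1,\dots,N\}$, of
$$\Big\langle\sum_{i\in A}\Gamma_i\widetilde\xi,\ \mathcal K\sum_{i\notin A}\Gamma_i\xi\Big\rangle.$$
Condition on the rows outside $A$ and use both statements in (i). Each such term is $O(N^{-3/2})$ in $L^q$. ∎

**Lemma A.2.** *On $\Theta_r$, $\|\mathcal I^{-1}g\|_\infty\le C\|g\|_\infty$. Each $v_j$ is bounded and Lipschitz in $\|\cdot\|_\infty$, uniformly in $N,T$.*

*Proof.* Let $\mathcal Iw=g$ with $\|g\|_\infty\le1$. Then $\|w\|\le C$. Put $\iota_{it}=-\mathbb E\,\partial_\pi^2\ell_{it}$. The coordinate equations read

$$\Big(T^{-1}\sum_t\iota_{it}\Big)w_{\alpha_i}=g_{\alpha_i}+O(\|w\|),\qquad \Big(N^{-1}\sum_i\iota_{it}\Big)w_{\gamma_t}=g_{\gamma_t}+O(\|w\|).$$

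Both coefficients are at least $c$, by the information condition applied to the indicator of one row or column. This proves the first claim.

For a cell variable $\xi_{it}$ that does not depend on $\theta$, the derivative of $\mathbb E_\theta\xi_{it}$ in direction $w$ is

$$\sum_s\mathrm{Cov}(\xi_{it},\partial\ell_{is}\cdot w_{is})=O(\|w\|_\infty). \tag{A.1}$$

The envelope justifies the differentiation, and the covariance inequality gives the bound. Direct dependence of $\xi_{it}$ on $\theta$ through $\ell_{it}$ or $h_{jit}$ adds another $O(\|w\|_\infty)$. So $\mathbb E_\theta\nabla\psi_j$ and $\mathcal I$ are Lipschitz in $\|\theta\|_\infty$, the latter in the operator norms of both $\|\cdot\|$ and $\|\cdot\|_\infty$. The same then holds for $\mathcal I^{-1}$, and the second claim follows. ∎

**Lemma A.3.** *Let $\check\theta$ be a measurable maximizer of $\mathcal L$ on $\Theta_r$. There are statistics $\widetilde\psi_j=\psi_j(\check\theta)+O(1/N)$ such that, uniformly on $\Theta_{r/2}$,*

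$$\|\check\theta-\theta\|_\infty\prec N^{-1/2},\qquad \widetilde\psi_j-\psi_j(\theta)-\langle\mathcal S(\theta),v_j(\theta)\rangle\prec N^{-3/2}.$$

*Proof. Step 1) The maximizer.* Omitted arguments equal $\theta$. Consider the map

$$w\mapsto w+\mathcal I^{-1}\mathcal S(\theta+w)=\mathcal I^{-1}\{\mathcal S+(\nabla^2\mathcal L+\mathcal I)w+\mathsf r(w)\},\qquad \|\mathsf r(w)\|_\infty\prec\|w\|_\infty^2 .$$

Fix $\epsilon<1/10$. By Lemmas A.1 and A.2, outside an event of probability $O(N^{-D})$ for every $D$, it maps the set $\{\|w\|\le N^{-1/2+\epsilon},\ \|w\|_\infty\le N^{-1/2+2\epsilon}\}$ into itself. Brouwer's theorem gives a zero of the score there. The Hessian at this zero is negative definite by Lemma A.1(ii), so concavity makes it the unique maximizer. Hence $w=\check\theta-\theta$ satisfies

$$\|w\|_\infty\prec N^{-1/2},\qquad \|w-\mathcal I^{-1}\mathcal S\|\prec N^{-1}.$$

*Step 2) Quadratic expansion.* Put $\Xi(\cdot)=\psi_j(\cdot)+\langle\mathcal S(\cdot),v_j(\theta)\rangle$ and $\mathcal J=\mathbb E_\theta\nabla^2\Xi(\theta)$. Then $\mathbb E_\theta\nabla\Xi(\theta)=0$, and $\Xi(\check\theta)=\psi_j(\check\theta)$ on the event of Step 1. Taylor's theorem and Lemma A.1 give

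$$\psi_j(\check\theta)-\Xi(\theta)-Q\prec N^{-3/2},\qquad Q=\langle\nabla\Xi,\mathcal I^{-1}\mathcal S\rangle+\tfrac12\langle\mathcal I^{-1}\mathcal S,\mathcal J\mathcal I^{-1}\mathcal S\rangle.$$

By Lemma A.1(iii), we may replace $Q$ with $m_j(\theta)=\mathbb E_\theta Q$.

*Step 3) Estimating the mean.* Each term of $Q$ has the form $\langle\Gamma\widetilde\xi,\mathcal K\Gamma\xi\rangle$, with $\mathcal K$ bounded and Lipschitz by (A.1). The cross-covariance matrix $\Sigma$ of $\xi$ and $\widetilde\xi$ has bounded absolute row and column sums.

Its derivative in direction $w$ has absolute row and column sums $O(\|w\|_\infty)$. Indeed, differentiation produces covariances and expectations of products of three centered cell variables. Each of the latter is a covariance across the largest time gap, so it is summable over two of the three times.

The cross-covariance operator of $\Gamma\xi$ and $\Gamma\widetilde\xi$ has norm at most $\|\Sigma\|/n$, and $\dim\mathbb V=O(N)$. Taking traces shows that $m_j$ is $O(1/N)$ on $\Theta_r$, with Lipschitz constant $O(1/N)$ in $\|\cdot\|_\infty$. Thus $m_j(\check\theta)-m_j(\theta)\prec N^{-3/2}$. Take $\widetilde\psi_j=\psi_j(\check\theta)-m_j(\check\theta)$. ∎

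## Appendix B. Proofs of the Main Results

In model (3.1), given the true $(a,b)$, define

$$
z=\tfrac12P(U+Y-bX),\qquad v=\tfrac12P(U-Y+bX),\qquad w=P(X-aU).
$$

Given $\pi$, these vectors are independent of each other and of $(U_\perp,X_\perp,Y_\perp)$. Their laws are $\mathcal N(\pi,P/2)$, $\mathcal N(0,P/2)$ and $\mathcal N(0,P)$. Also, $PU=z+v$ and $PX=a(z+v)+w$.

### Proof of Theorem 1

Assume first that $\Pi$ has compact support. It is then finite. Let $f'$ be the likelihood at $(\beta',\pi')$, and let $F=\ln\int f'\,d\Pi$. As a function of the data, $F$ is smooth with polynomially bounded derivatives, and $\nabla F=\mathbb E^\Pi\nabla\ln f'$.

*Step 1) Random true effects.* For $\lambda\in[\frac12,1]$, draw the true effects from $\mathcal N(0,\tau^2P)$ with $\tau^2=(1-\lambda)/(2\lambda)$. Then $z\sim\mathcal N(0,sP)$ with $s=1/(2\lambda)$. In this proof, $\mathbb E$ averages over the effects, the data and the posterior draw.

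Put $\delta=(\delta_a,\delta_b)=\beta'-\beta$. Let $r_\beta$ and $r_\pi$ be the $L^4$ norms of $|\delta|$ and $|\pi'-\pi|/\sqrt n$. Define

$$\mathcal R(\beta,\lambda)=n|\mathbb E\delta|+nr_\beta^2+pr_\beta+\sqrt{pn}\,r_\beta r_\pi .$$

*Step 2) Derivatives of the expected log marginal density.* Let $\Psi(a,b)=\mathbb EF$. We have $\ln f'=\text{const}-\frac12\sum_{k=1}^3|e_k|^2$, where

$$e_1=U-\pi',\qquad e_2=\varepsilon_2-\delta_aU,\qquad e_3=\varepsilon_3+\pi-\pi'-\delta_bX .$$

With effects and errors held fixed, the derivatives of $(U,X,Y)$ in $a$ and $b$ are $(0,U,bU)$ and $(0,0,X)$. Therefore

$$
\partial_a\Psi=\mathbb E\big[\delta_a|U|^2+\delta_b\,e_3\cdot U\big],\qquad
\partial_b\Psi=\mathbb E\big[\delta_b|X|^2+(\pi'-\pi)\cdot PX\big].
$$

Both $|U|^2$ and $|X|^2$ have mean $O(n)$ and standard deviation $O(\sqrt n)$. In $L^2$, $\varepsilon_3\cdot U$ is $O(\sqrt n)$, $X\cdot U$ is $O(n)$, and $|PU|$ is $O(\sqrt p)$. Since $\sqrt n\le p$, Hölder's inequality gives

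$$
\partial_a\Psi=O(\mathcal R),\qquad \partial_b\Psi=\mathbb E\big[\pi'\cdot(az+av+w)\big]-ap\tau^2+O(\mathcal R). \tag{B.1}
$$

*Step 3) A posterior variance appears.* Use $(z,v,w,U_\perp,X_\perp,Y_\perp)$ as coordinates for the data. Then

$$Pe_1=z+v-\pi',\qquad Pe_2=w-\delta_a(z+v),\qquad Pe_3=z-v-\pi'-\delta_b(az+av+w).$$

Put $W=|z|+|v|+|w|$ and $\kappa=(|\delta|+|\delta|^2)W+|\delta||\pi'|$. Differentiation gives

$$
\nabla_z\ln f'=2(\pi'-z)+O(\kappa),\qquad \nabla_v\ln f'=-2v+O(\kappa),\qquad \nabla_w\ln f'=-w+O(\kappa). \tag{B.2}
$$

Hölder's inequality and $|\pi'|\le|\pi'-\pi|+|\pi|$ give $\mathbb E[\kappa W]=O(\mathcal R)$.

By Gaussian integration by parts in $v$ and in $z$,
$$\mathbb E[v\cdot\nabla_zF]=(2s)^{-1}\mathbb E[z\cdot\nabla_vF].$$
The right side is $O(\mathcal R)$ by (B.2) and $\mathbb E[z\cdot v]=0$. The first identity in (B.2) then gives $\mathbb E[\pi'\cdot v]=O(\mathcal R)$. The same argument gives $\mathbb E[\pi'\cdot w]=O(\mathcal R)$.

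Next define
$$D=\tfrac12\operatorname{tr}\mathrm{Cov}^\Pi(\nabla_z\ln f')\ \ge0 .$$
This is a function of the data and of $(a,b)$, but not of $\lambda$. The Laplacian of $F$ in $z$ equals
$$2D-p\,\mathbb E^\Pi\{1+\delta_a^2+(1-a\delta_b)^2\}.$$
Hence $\mathbb E[z\cdot\nabla_zF]=s(2\mathbb ED-2p)+O(\mathcal R)$. By (B.2), $\mathbb E[\pi'\cdot z]=s\,\mathbb ED+O(\mathcal R)$. Since $\tau^2/s=1-\lambda$, (B.1) becomes

$$
\partial_a\Psi=O(\mathcal R),\qquad \partial_b\Psi=as\{\mathbb ED-p(1-\lambda)\}+O(\mathcal R). \tag{B.3}
$$

*Step 4) The loop.* Let $h=1/(4\sqrt p)$. Let $\overline{\mathcal R}$ be the integral of $\mathcal R$ over the boundary of $[0,1]^2$, summed over $\lambda\in\{1,1-h,1-2h\}$. Put

$$G(\lambda)=\int_0^1\mathbb E_{(1,b),\lambda}D\;db\ \ge0 .$$

The gradient of $\Psi$ integrates to zero around the square. The main term in (B.3) contributes only on the side $a=1$. So, for these three values of $\lambda$,

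$$|G(\lambda)-p(1-\lambda)|\le\eta:=C\overline{\mathcal R}. \tag{B.4}$$

*Step 5) Nonnegativity.* At fixed $\beta$, the density of the data under $\lambda$, relative to $\lambda=1$, is $\lambda^{p/2}e^{(1-\lambda)|z|^2}$. Because $D\ge0$, Cauchy–Schwarz gives

$$G(1-h)^2\le\Big(\frac{(1-h)^2}{1-2h}\Big)^{p/2}G(1)\,G(1-2h)\le2\,G(1)\,G(1-2h).$$

With (B.4), this implies $(ph-\eta)_+^2\le2\eta(2ph+\eta)$. Hence $\eta\ge ph/10$, that is,

$$\overline{\mathcal R}\ge c\sqrt p. \tag{B.5}$$

*Step 6) General priors.* Apply (B.5) to the restrictions of $\Pi$ to growing balls centered at zero. Their posterior fourth moments of $|(\beta',\pi')|$ are at most that under $\Pi$. The latter has bounded expectation along the loop, since $\rho_\beta,\rho_\pi<\infty$. Dominated convergence gives (B.5) for $\Pi$.

Finally, $|\mathbb E\delta|\le\mathrm{Bias}(\Pi)$, $r_\beta\le\rho_\beta$ and $r_\pi\le\rho_\pi$. This proves the inequality. Under (2.1), the subtracted term is $O(pn^{-3/2})$, which is $o(\sqrt p/n)$ because $p/n\le2/\min(N,T)$. ∎

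### Proof of Theorem 2

Under both priors, $a$ has posterior $\mathcal N(\check a,|U|^{-2})$, independently of $(b,\pi)$. Given $U$, $\check a$ has law $\mathcal N(a,|U|^{-2})$. So $\widehat a$ is unbiased and the posterior of $a$ contracts at rate $n^{-1/2}$. All moments below have fixed order, and all bounds are uniform in the true values.

*Step 1) The posterior of $\delta=b'-b$.* Put $\zeta=av+w$ and $x=PX=az+\zeta$. Define $k=p/2$ and

$$z_\delta=z-\tfrac12\delta x,\qquad H=|X_\perp|^2+\tfrac12|x|^2,\qquad L=\varepsilon_3\cdot X_\perp-v\cdot x+ak .$$

Integrating out $\pi$ shows that the log posterior density of $\delta$ has derivative

$$L-H\delta+e(\delta),\qquad e(\delta)=h(\delta)-ak. \tag{B.6}$$

In case (ii), $h=k\check a$. In case (i), $h(\delta)=\bar\lambda(|z_\delta|^2)\,z_\delta\cdot x$, where

$$\varphi(q)=\int_0^1\lambda^ke^{-\lambda q}d\lambda,\qquad \bar\lambda(q)=-\frac{d}{dq}\ln\varphi(q)\in(0,1).$$

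We have $\mathbb EL=0$ and $\overline H:=\mathbb EH\asymp n+a^2|\pi|^2$. Both $L$ and $H-\overline H$ are $O(\overline H^{1/2})$ in $L^q$. Also, $n/H$ has bounded moments, because $|X_\perp|^2\sim(1+a^2)\chi^2_{n-p}$. Therefore

$$\Big|\mathbb E\frac LH\Big|=\Big|\mathbb E\frac{L(\overline H-H)}{H\overline H}\Big|\le\frac Cn. \tag{B.7}$$

Moreover, $L/\sqrt H$ has bounded moments, since $v\cdot z/|z|\sim\mathcal N(0,\frac12)$ and $a|z|\le\sqrt{2H}+|\zeta|$.

*Step 2) A bound on $e$.* We claim that

$$|e(\delta)|\le A_0+A_1|\delta|,\qquad \|A_0\|_{L^q}\le C\sqrt p,\qquad A_1\le C(p+|\zeta|^2+\sqrt p\,|x|). \tag{B.8}$$

In case (ii), take $A_0=k|\check a-a|$ and $A_1=0$.

In case (i), integration by parts gives $q\bar\lambda(q)=k+1-e^{-q}/\varphi(q)$. In the formula $e^q\varphi(q)=\int_0^1(1-u)^ke^{uq}du$, the integrand is at least $e^{-2}$ for $u\le\{2+\sqrt k+(k-q)_+\}^{-1}$. Hence

$$0\le k+1-q\bar\lambda(q)\le C\{\sqrt k+(k-q)_+\}.$$

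Take $q=|z_\delta|^2$. It follows that $\bar\lambda|z_\delta|\le\sqrt{k+1}$ and $|h|\le\sqrt{k+1}\,|x|$. Since $x=az_\delta+\zeta+a\delta x/2$,

$$e=a(q\bar\lambda-k)+\bar\lambda\,z_\delta\cdot\zeta+a\delta h/2 .$$

Put $g=z\cdot\zeta/|z|$. From $z_\delta=(1-a\delta/2)z-\delta\zeta/2$ we obtain

$$|z_\delta\cdot\zeta|\le|z_\delta||g|+|\delta||\zeta|^2,\qquad (k-q)_+\le2\sqrt k\,(\sqrt k-|z|)_++|\delta|\sqrt k\,(\sqrt k+|\zeta|).$$

This gives (B.8) with $A_0=C\sqrt p\,\{1+|g|+(\sqrt k-|z|)_+\}$. Indeed, $g$ is centered normal with bounded variance. The last term has bounded moments by Gaussian concentration, because $\mathbb E|z|^2\ge k$.

*Step 3) Contraction and bias.* Let $\mu=(\mathbb E^\Pi\delta^4)^{1/4}$. Multiply (B.6) by $\delta^3$ and integrate by parts under the posterior:

$$H\mu^4\le3\mu^2+(|L|+A_0)\mu^3+A_1\mu^4 .$$

On the event $A_1\le H/2$, this yields $\sqrt H\mu\le C\{1+(|L|+A_0)/\sqrt H\}$.

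The event holds whenever $C(p+|\zeta|^2)\le|X_\perp|^2$. So it fails with probability at most $Ce^{-cn}$ when $p/n$ is small. When it fails, repeat the calculation with $A_1=0$ and the crude bound $|e|\le p+C\sqrt{pH}$. Combining the two cases shows that $\sqrt H\mu$ has bounded moments. Hence $\rho_\beta\le Cn^{-1/2}$.

The posterior mean of (B.6) is zero, so $\mathbb E^\Pi\delta=(L+\mathbb E^\Pi e)/H$. By (B.7), (B.8) and $|x|\le\sqrt{2H}$, the bias in case (i) is at most

$$\frac Cn+\mathbb E\frac{A_0+A_1\mu}{H}\le C\Big(\frac{\sqrt p}{n}+\frac{p}{n^{3/2}}\Big)\le C\frac{\sqrt p}{n}.$$

In case (ii), $L+e$ has mean zero and is $O(\overline H^{1/2})$ in $L^4$. So (B.7) applies to it directly, and the bias is $O(1/n)$.

*Step 4) The effects.* Given $(\delta,\lambda)$, the posterior of $\pi$ is $\mathcal N\big((1-\lambda)z_\delta,(1-\lambda)P/2\big)$, with $\lambda=0$ in case (ii). In case (i), the posterior of $\lambda|z_\delta|^2$ given $\delta$ is a Gamma$(k+1)$ law truncated from above. Thus $\lambda|z_\delta|$, $|z-\pi|$, $|\delta||x|$ and the norm of the Gaussian noise are all $O(\sqrt p)$ in $L^4$. This gives $\rho_\pi\le C\sqrt{p/n}$. ∎

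### Proof of Theorem 3

By symmetry between rows and columns, assume $N\ge T$.

*Step 1) A nonnegative functional.* Let $g(\beta)=\tanh(\beta/4)$. For $\beta\ge0$,

$$\Lambda(\beta+\pi)-\Lambda(\pi)=\frac{\sinh(\beta/2)}{\cosh(\beta/2)+\cosh(\pi+\beta/2)}\le g(\beta). \tag{B.9}$$

The function $g$ is strictly concave on $[0,\infty)$. Let $g_1\in(0,1)$ be its slope at one. Since $\Delta\le0$ when $\beta<0$, the functional

$$J(\beta,\pi)=g(1)+g_1(\beta_+-1)-\Delta(\beta,\pi)$$

is nonnegative everywhere. Its posterior mean therefore satisfies $\widehat J\ge0$, and $|\mathbb E\widehat J-J|\le B_L$ on $\Theta_L$.

Take true values $\beta=1$ and $\pi_{it}=u_i-\frac12$, with $|u_i|\le1$. Write $f_u$ for the likelihood. By (B.9), $J=N^{-1}\sum_i\jmath(u_i)$, where $\jmath$ is even, increasing in $|u|$, and $\jmath(u)\asymp u^2$ on $[-1,1]$.

*Step 2) Products of likelihoods.* We have $f_u/f_0=\exp\sum_i\{u_i\sum_tY_{it}-A_i(u_i)\}$, with $A_i(0)=0$. The second and fourth derivatives of $A_i$ are bounded by $T/4$ and $T/8$. Thus

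$$\frac{f_uf_{\tilde u}}{f_0}=f_{u+\tilde u}\,e^{\sum_iD_i},\qquad D_i=A_i(u_i+\tilde u_i)-A_i(u_i)-A_i(\tilde u_i).$$

Let all $u_i,\tilde u_i$ be independent and uniform on $\{-h,h\}$, with $h^2=1/(4T\sqrt N)$. Then $|D_i|\le Th^2/4$. The mean of $D_i$ is one quarter of a fourth difference of $A_i$, so it is at most $Th^4/32$. Using $e^x\le1+x+x^2$ for $|x|\le1$, the mean of $e^{\sum_iD_i}$ is at most $\exp(NT^2h^4/8)\le2$.

*Step 3) Part (i).* Let $\bar f$ be the average of $f_u$ over the signs. Since $\widehat J\ge0$,

$$\Big(\sum_y\widehat J\bar f\Big)^2\le\Big(\sum_y\widehat Jf_0\Big)\Big(\sum_y\widehat J\,\bar f^2/f_0\Big).$$

By Step 2, $\bar f^2/f_0$ is a positive combination of the $f_{u+\tilde u}$ with total weight at most two. All these parameter values lie in $\Theta_L$. Hence

$$\{\jmath(h)-B_L\}_+^2\le2B_L\{\jmath(2h)+B_L\}.$$

It follows that $B_L\ge ch^2\ge c\sqrt p/n$.

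*Step 4) Part (ii).* On the stated support,
$$J\ge c_K\,n^{-1}\sum_{i,t}(\pi_{it}+\beta/2)^2 .$$
For $\beta\ge\frac12$ this follows from (B.9). For $\beta<\frac12$, $J$ is bounded below by a positive constant.

Let $\widehat u_i$ be the posterior mean of $T^{-1}\sum_t\pi_{it}+\beta/2$, and let $\eta$ be the left side of (ii). Each $\widehat u_i$ has bias at most $\eta$. Jensen's inequality at $u=0$ gives $\eta\ge c_KN^{-1}\sum_i\mathbb E_0\widehat u_i^2$.

Now let $u$ have the single nonzero coordinate $u_i=T^{-1/2}$. The product formula gives $\mathbb E_0(f_u/f_0)^2\le e^{1/4}$. By Cauchy–Schwarz, $\mathbb E_0\widehat u_i^2\ge e^{-1/4}(T^{-1/2}-\eta)_+^2$. Therefore $\eta\ge c_K/T\ge c_Kp/(2n)$, after adjusting $c_K$. ∎

### Proof of Proposition 3.1

We use logit differencing, as in Charbonneau (2017). For $j\ne i$ and $s\ne t$, the event $Y_{is}=Y_{jt}\ne Y_{js}$ has probability bounded away from zero. Given this event, $Y_{is}$ has mean

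$$\Lambda\{\pi_{it}+\beta(X_{is}+X_{jt}-X_{js})\}.$$

The coefficient on $\beta$ is one if $s\equiv i$ and $j\not\equiv i,t$ modulo 3. It is zero if $s\not\equiv i$ and $j\not\equiv s,t$.

In either case there are at least $c\min(N,T)$ such pairs $(j,s)$ with distinct rows and columns, and they give independent trials. Report $Y_{is}$ from the first trial in which the event occurs, and zero if there is none. This estimates $\Lambda(\pi_{it}+\beta)$ and $\Lambda(\pi_{it})$, and hence $\Delta$, with exponentially small bias.

For $\beta$, take $\lfloor\min(N,T)/3\rfloor$ disjoint $2\times2$ blocks with $i\equiv t\equiv0$, $j\equiv1$ and $s\equiv2$. Suppose $m$ of them satisfy $Y_{it}=Y_{js}\ne Y_{is}=Y_{jt}$, and $W$ of these have $Y_{it}=1$. Then $W\mid m$ is binomial with success probability $q=\Lambda(\beta)$. With $\mathsf H_k=\sum_{l\le k}1/l$,

$$\mathbb E[\mathsf H_W-\mathsf H_{m-W}\mid m]=\sum_{l=1}^m\frac{q^l-(1-q)^l}{l}=\beta+O(e^{-cm}).$$

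Each block qualifies independently with probability bounded away from zero. Averaging over $m$ proves the claim. ∎

### Proof of Theorem 4

We may assume $\epsilon<1/4$. We prove the bounds with $2\epsilon$ and constant factors, which suffices because $\epsilon$ is arbitrary.

*Step 1) Components.* Let $\mathcal G\subset\Theta$ be a finite $N^{-12}$-net of $\Theta$ in $\|\cdot\|_\infty$. Let $s_1,\dots,s_d$ be independent with density $\frac12\sqrt Ne^{-\sqrt N|s|}$, and let $\chi$ clip its argument to $[-N^{-1/4},N^{-1/4}]$. For $\vartheta\in\mathcal G$, define a component prior by

$$\theta'=\vartheta+\sum_j\chi(s_j)\,v_j(\vartheta).$$

By Lemma A.2, $\theta'\in\Theta_{r/2}$ for large $N$. Call a triple $(\vartheta,s,\text{data})$ *good* if, for every $j$,

$$
\begin{aligned}
&|s_j|\le N^{-1/2+\epsilon},\qquad \|\check\theta-\theta'\|_\infty\le N^{-1/2+\epsilon},\qquad |\widetilde\psi_j-\psi_j(\theta')|\le N^{-1+\epsilon},\\
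&|\widetilde\psi_j-\psi_j(\theta')-\langle\mathcal S(\theta'),v_j(\vartheta)\rangle|\le N^{-3/2+2\epsilon}.
\end{aligned}
$$

Fix $\vartheta$, draw $s$, and generate the data from $\theta'$. Given $s$, Lemmas A.1(i) and A.2 give $\langle\mathcal S(\theta'),v_j(\theta')-v_j(\vartheta)\rangle\prec|s|/N$. Together with Lemma A.3, this shows that the triple is bad with probability at most $\eta_N$, uniformly in $\vartheta$. Here $\eta_N=O(N^{-D})$ for every $D$.

*Step 2) Mixing weights.* Let $f^+_\vartheta$ and $f^-_\vartheta$ be the sub-densities of the data on the good and bad events. For probability weights $\omega$ on $\mathcal G$, put $f^\pm=\sum_\vartheta\omega_\vartheta f^\pm_\vartheta$. Choose $\omega$ to maximize the continuous function

$$\Phi(\omega)=\int\frac{f^+f^-}{f^++f^-}\ \le\eta_N .$$

The resulting mixture is our prior. It is proper and outcome-free.

The posterior probability of a bad triple is $u=f^-/(f^++f^-)$. The integrand of $\Phi$ has bounded partial derivatives $u^2$ and $(1-u)^2$. Moving weight toward any $\vartheta$ cannot increase $\Phi$, so

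$$\int\{u^2f^+_\vartheta+(1-u)^2f^-_\vartheta\}\le\int\{u^2f^++(1-u)^2f^-\}=\Phi(\omega).$$

Since $\int f^-_\vartheta\le\eta_N$, every component satisfies

$$\int u^2(f^+_\vartheta+f^-_\vartheta)\le2\eta_N. \tag{B.10}$$

*Step 3) Uniformity.* Fix $\theta\in\Theta$ and a nearest $\vartheta\in\mathcal G$. The event $\max_j|s_j|\le N^{-12}$ has probability at least $N^{-12d}$. On it, $\|\theta'-\theta\|_\infty\le CN^{-12}$. By the score envelope, the laws of the data under $\theta'$ and $\theta$ are then within $CN^{-10}$ in total variation. So (B.10) gives

$$\mathbb E_\theta u^2\le2N^{12d}\eta_N+CN^{-10}\le CN^{-10}. \tag{B.11}$$

*Step 4) Posterior means.* Integrate by parts in $s_j$ under the joint posterior of $(\vartheta,s)$:

$$n\,\mathbb E^\Pi\big[\langle\mathcal S(\theta'),v_j(\vartheta)\rangle\,1\{|s_j|<N^{-1/4}\}\big]=\sqrt N\;\mathbb E^\Pi\operatorname{sign}(s_j).$$

On good triples, the expression in brackets is within $N^{-3/2+2\epsilon}$ of $\widetilde\psi_j-\psi_j(\theta')$. On bad triples, both are bounded by $C\overline M$. Therefore

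$$|\widehat\psi_j-\widetilde\psi_j|\le\sqrt N/n+N^{-3/2+2\epsilon}+C\overline Mu .$$

Take expectations and use (B.11). The remainder in Lemma A.3 is bounded by $C\overline M$ and is $\prec N^{-3/2}$, so its absolute mean is $O(N^{-3/2+\epsilon})$. This proves the main bound.

On good triples, $\theta'$ is within $N^{-1/2+\epsilon}$ of $\check\theta$, and each coordinate of $\beta'$ is within $N^{-1+\epsilon}$ of the corresponding $\widetilde\psi_j$. The support is bounded and $\mathbb E_\theta u\le CN^{-5}$. Lemmas A.1(i) and A.3 now give the bounds on $\rho_\beta$ and $\rho_\pi$. ∎

### Proof of Corollary 4.1

Both models satisfy Assumptions 2.1 and 2.2. In the logit, the information condition follows from $|X_\perp|^2\ge cn$. Theorem 4 gives the upper bounds.

In case (ii), $\Theta_L\subset\Theta$ and $\beta\ge\frac14$ on $\Theta_r$. So Theorem 3(i) gives the lower bound.

In case (i), use (B.5). The random effects in its proof leave $\Theta$ with probability at most $Ce^{-cN}$, because their row and column means are centered normal with variance $O(1/N)$. The prior is supported on $\Theta_r$, so this event contributes $o(1)$ to $\overline{\mathcal R}$. The assumed contraction rates then give

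$$c\sqrt N\le\overline{\mathcal R}\le Cn\,\mathrm{Bias}(\Pi)+CN^{2/5}.$$

Hence $\mathrm{Bias}(\Pi)\ge cN^{-3/2}$ for large $N$. ∎
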